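# A CLASSIFICATION OF MINIMAX THEOREMS FOR SEVERAL FUNCTIONS UNDER JOINING AND CONNECTEDNESS HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many semicontinuous functions on $X\times Y$, with $Y$ compact, are subjected to an arbitrary list of hypotheses of three kinds: order relations, joining conditions in $X$, and connectedness in $Y$ of all intersections of at most prescribed numbers of level sets. The lists that force a minimax inequality are determined. All of them reduce to the same two function theorem. Every other list has a counterexample consisting of continuous functions on finite graphs.

## 1. Introduction

This note asks in which ways the hypotheses of a topological minimax theorem can be distributed among several functions. The question comes from the two function metaminimax theorem of Lin and Yu [10]. In its applications, $f\le g$ and any two points $x_0,x_1$ lie in a connected set on which
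$$f(x,y)\ge\min\{f(x_0,y),\,g(x_1,y)\},$$
or on which the corresponding inclusion of level sets holds. Each of the three places in this inequality could be filled by either function, as could each place in an intersection of level sets that is assumed to be connected. One could also use more functions and impose many such hypotheses together. Which choices give a true theorem?

The earlier work falls into three groups. (1) For one function, connectedness can replace convexity, as in Wu [16], Stachó [15], Komornik [8], König [9] and Greco–Horvath [4]. Simons [12] isolated the underlying induction. (2) On convex sets there are inequalities for two or more functions, as in Fan [2], Liu [11] and Granas–Liu [3]. These rest on fixed point theory. (3) Two function theorems based on connectedness were given by Cheng–Lin [1], Kindler [6] and Lin–Yu [10]. The survey [13] covers the period up to 1995. We know of no earlier result that decides all distributions of the hypotheses, even for two functions.

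Theorem 2 decides them for any finite number of functions and any list of hypotheses of the three kinds defined below. Such a list forces the minimax inequality exactly when it contains the hypotheses of Theorem 1, up to the order that it induces on the functions. The joining condition of Theorem 1 is the one above with $g$ on the left side. Theorem 1 is proved by the familiar induction and is close to the results of group (3). The main contribution is the converse, which requires a single construction satisfying every hypothesis of an arbitrary remaining list. Quantitative hypotheses, such as concavelikeness, and hypotheses involving linear structure are not considered.

Let $X$ and $Y$ be nonempty topological spaces. For $f:X\times Y\to\mathbb R$ write
$$f^*=\inf_Y\sup_X f,\qquad f_*=\sup_X\inf_Y f,\qquad L_f^\beta(x)=\{y\in Y:f(x,y)\le\beta\}.$$
Put $L_f^\beta(W)=\bigcap_{x\in W}L_f^\beta(x)$, with $L_f^\beta(\emptyset)=Y$. For indexed functions $f_i$ we write $L_i^\beta$. The empty set counts as connected, and $\mathbb N$ contains $0$. An *interval structure* on $X$ ([15], see also [7]) assigns to any $x_0,x_1$ a connected set $C(x_0,x_1)=C(x_1,x_0)$ containing both points. Graphs are regarded as one-dimensional polyhedra.

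DEFINITIONS. 1. Fix a finite set $I$ and $s,t\in I$. A system $(f_i)_{i\in I}$ of real functions on $X\times Y$ is *admissible* if $Y$ is compact and one of the following holds:

- every $f_i$ is lower semicontinuous in $y$ and upper semicontinuous in $x$, as in Sion [14];
- every $f_i$ is lower semicontinuous on $X\times Y$, as in Ha [5].

2\. For $a,b,c\in I$ and $m\in\mathbb N^I$ consider the following hypotheses.

- $O(b,a)$: $f_b\le f_a$.
- $J(a;b,c)$: for any $\beta\in\mathbb R$ and $x_0,x_1\in X$ there is a connected set $C\supset\{x_0,x_1\}$ such that $L_a^\beta(x)\subset L_b^\beta(x_0)\cup L_c^\beta(x_1)$ for all $x\in C$.
- $K(m)$: for any $\beta\in\mathbb R$ and any sets $W_i\subset X$ with $0\le |W_i|\le m_i$, the set $\bigcap_i L_i^\beta(W_i)$ is connected.

The statements $J(a;b,c)$ and $J(a;c,b)$ are equivalent, and we identify them. We say that $J(a;b,c)$ holds *on the intervals* of a given interval structure if, more strongly,
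$$f_a(x,y)\ge\min\{f_b(x_0,y),f_c(x_1,y)\}$$
for all $x_0,x_1\in X$, $x\in C(x_0,x_1)$ and $y\in Y$.

3\. A *list* is any set $\mathcal H$ of these hypotheses, possibly infinite. It is *valid* if every admissible system satisfying $\mathcal H$ satisfies
$$\inf_{y\in Y}\sup_{x\in X}f_s(x,y)\le\sup_{x\in X}\inf_{y\in Y}f_t(x,y).\tag{$*$}$$

4\. The *preorder of $\mathcal H$* is the smallest reflexive and transitive relation $\preceq$ on $I$ with these two properties:

- if $O(b,a)\in\mathcal H$, then $b\preceq a$;
- if $J(a;b,c)\in\mathcal H$, $s\preceq b$ and $s\preceq c$, then $b\preceq a$ and $c\preceq a$.

Write $i\sim j$ if $i\preceq j\preceq i$. For $m\in\mathbb N^I$ put $m[i]=\sum_{j\sim i}m_j$.

## 2. Main results

**THEOREM 1.** *Let $(f,g)$ be an admissible pair with $f\le g$. Suppose that the following conditions hold whenever $g_*<\beta<f^*$.*

(i) *Any $x_0,x_1\in X$ lie in a connected set $C$ such that $L_g^\beta(x)\subset L_f^\beta(x_0)\cup L_g^\beta(x_1)$ for all $x\in C$;*

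(ii) *$L_g^\beta(x)\cap L_f^\beta(W)$ is connected for all $x\in X$ and all finite $W\subset X$.*

*Then $f^*\le g_*$.*

PROOF. Suppose that the interval $\Delta=(g_*,f^*)$ is nonempty. Adapting the terminology of [10] and [12], call a finite set $W\subset X$ *good* if $L_g^\beta(x)\cap L_f^\beta(W)\ne\emptyset$ for all $x\in X$ and $\beta\in\Delta$. The empty set is good.

Suppose that $W$ is good and $W\cup\{x_0\}$ is not. Then for some $x_1\in X$ and $\beta\in\Delta$ the closed sets
$$H_0=L_f^\beta(x_0)\cap L_f^\beta(W),\qquad H_1=L_g^\beta(x_1)\cap L_f^\beta(W)$$
are disjoint. Take $C$ from (i). For $x\in C$, the set $H(x)=L_g^\beta(x)\cap L_f^\beta(W)$ is a nonempty connected subset of $H_0\cup H_1$. Hence the sets
$$C_k=\{x\in C:H(x)\subset H_k\}=\{x\in C:H(x)\cap H_k\neq\emptyset\},\qquad k=0,1,$$
partition $C$, and $x_k\in C_k$.

If $g$ is lower semicontinuous on $X\times Y$, both $C_k$ are closed in $C$, because projection along the compact space $Y$ is a closed map. Otherwise $g$ is upper semicontinuous in $x$. Let $x\in C_k$. Goodness at a level below $\beta$ gives $y\in H(x)$ with $g(x,y)<\beta$, so $y\in H(x')$ for all $x'\in C$ near $x$. Thus both $C_k$ are open in $C$. Either case contradicts the connectedness of $C$.

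So every finite set is good. For $\beta\in\Delta$ the closed sets $L_f^\beta(x)$ therefore have the finite intersection property. Compactness gives $f^*\le\beta$, a contradiction. □

**THEOREM 2.** *For any list $\mathcal H$, the following are equivalent.*

(a) *$\mathcal H$ is valid.*

(b) *$(*)$ holds for every system satisfying $\mathcal H$ in which $X$ is a finite complete graph, $Y$ is a finite connected graph, the $f_i:X\times Y\to[0,1]$ are continuous, and all hypotheses $J$ in $\mathcal H$ hold on the intervals of one interval structure.*

(c) *There are $u,a\in I$ with $s\preceq u\preceq a\preceq t$ such that*

 (c1) *$\mathcal H$ contains some $J(a;b,c)$ with $a\preceq b$ and $u\preceq c$;*

 (c2) *for every $n$, $\mathcal H$ contains some $K(m)$ with $m[a]\ge1$ and $m[u]\ge n$.*

The necessity of (c) rests on the following result, which is proved in Section 3.

**PROPOSITION 3.** *Let $P$ be a finite nonempty partially ordered set, let $\mathcal J$ be a set of pairs $(a,c)\in P^2$ with $c\le a$, and let $N\in\mathbb N$. Call $m\in\mathbb N^P$ tame if*
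$$(a,c)\in\mathcal J,\quad m_a\ge1,\quad u\le c\quad\Longrightarrow\quad m_u\le N.$$
*Then there are a finite complete graph $X$ with an interval structure, a finite connected graph $Y$, and continuous functions $h_a:X\times Y\to[0,1]$, $a\in P$, such that*

(i) *$h_u\le h_a$ whenever $u\le a$;*

(ii) *$J(a;b,c)$ holds on the intervals if $b<a$ and $c<a$, and also if $b=a$ and $(a,c)\in\mathcal J$;*

(iii) *$K(m)$ holds for every tame $m$;*

(iv) *$h_a^*=1$ and $(h_a)_*=0$ for every $a\in P$.*

PROOF OF THEOREM 2. Clearly (a) implies (b).

(c) ⇒ (a). Suppose that an admissible system satisfies $\mathcal H$ and that $(f_t)_*<\lambda<f_s^*$. Put $\tilde f_i=\min\{f_i,\lambda\}$. We claim that
$$i\preceq j\quad\Longrightarrow\quad \tilde f_i\le\tilde f_j.\tag{1}$$
It suffices to check that the preorder on the right has the two properties in Definition 4. The first is clear.

For the second, let $J(a;b,c)\in\mathcal H$ with $\tilde f_s\le\tilde f_b$ and $\tilde f_s\le\tilde f_c$. Let $(x_0,y)$ satisfy $\beta:=f_a(x_0,y)<\lambda$. Choose $x_1$ with $f_s(x_1,y)>\lambda$, so that $f_c(x_1,y)\ge\lambda$. Taking $x=x_0$ in $J(a;b,c)$ gives $y\in L_b^\beta(x_0)\cup L_c^\beta(x_1)$, and hence $f_b(x_0,y)\le\beta$. Thus $\tilde f_b\le\tilde f_a$. By symmetry $\tilde f_c\le\tilde f_a$, and (1) follows.

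Now take $u,a$ from (c), and put $f=\tilde f_u$ and $g=\tilde f_a$. This pair is admissible. By (1), $f\le g$ and $g_*<\lambda=f^*$. At levels $\beta<\lambda$, the functions $f_i$ and $\tilde f_i$ have the same level sets. So (c1) and (1) give condition (i) of Theorem 1. Equivalent indices have the same level sets below $\lambda$, so (c2) with $n=|W|+1$ gives condition (ii). Theorem 1 yields $f^*\le g_*$, a contradiction.

(b) ⇒ (c). Suppose that (c) fails. Let $I_0=\{i:s\preceq i\preceq t\}$. Let $P=I_0/{\sim}$ with the induced order, and denote the class of $i$ by $\bar\imath$. Let $\mathcal J$ consist of the pairs $(\bar a,\bar c)$ for which $J(a;b,c)\in\mathcal H$ with $a,b,c\in I_0$ and $b\sim a$. For such a pair, $\bar c\le\bar a$ by Definition 4.

If $J(a;b,c)$ is such a hypothesis and $u\in I_0$ satisfies $u\preceq c$, then (c1) holds for $u,a$. Hence (c2) fails for them. As $I$ is finite, there is an $N$ such that $(m[i])_{\bar\imath\in P}$ is tame for every $K(m)\in\mathcal H$.

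Apply Proposition 3. If $P$ is empty, take instead $X=Y=[0,1]$ with the usual intervals. Define
$$f_i=\begin{cases}0&\text{if }s\not\preceq i,\\ h_{\bar\imath}&\text{if } i\in I_0,\\ 1&\text{if }s\preceq i\text{ and }i\not\preceq t.\end{cases}$$
Then $i\preceq j$ implies $f_i\le f_j$, so the hypotheses $O$ hold.

Consider $J(a;b,c)\in\mathcal H$. It holds trivially on the intervals unless $s\preceq b$ and $s\preceq c$. In that case $b,c\preceq a$. Then either $f_a=1$, or $a,b,c\in I_0$ and Proposition 3(ii) applies, after interchanging $b$ and $c$ if necessary.

The level sets of the constant functions are $\emptyset$ or $Y$, so the hypotheses $K$ follow from Proposition 3(iii). Finally $f_s^*=1$ and $(f_t)_*=0$. Thus (b) fails. □

REMARK 1. By the equivalence of (a) and (b), no further list becomes valid if one assumes compactness of $X$, metrizability, joint continuity, or a common interval structure for all the joining conditions. By (c2), adding or deleting finitely many hypotheses $K(m)$ never affects validity.

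## 3. Construction of the counterexamples

Fix $P,\mathcal J,N$ as in Proposition 3, and let $r=|P|$. Fix an enumeration of $P$ in which $a$ comes before $u$ whenever $a>u$.

The space $X$ will be the complete graph on a large finite set $\Omega$. A vertex of $Y$ will record, for each $a\in P$, the vertices and edge midpoints of $X$ at which $h_a$ vanishes. These records must involve few vertices, in order that $h_a^*=1$. On the other hand, passing from one record to another requires extra vertices at the lower indices. We therefore let the size permitted at $u$ grow whenever the part of the record above $u$ decreases lexicographically.

A *cell* is a subset of $\Omega$ with one element (a vertex $j$) or two elements (an edge $jj'$). A *figure* is a set $\Gamma$ of cells which, with each of its vertices, contains all edges at that vertex. Let $V(\Gamma)\subset\Omega$ be the set of vertices in $\Gamma$. An edge of $\Gamma$ is *loose* if neither of its ends lies in $V(\Gamma)$. Let $S(\Gamma)$ be $V(\Gamma)$ together with the ends of all loose edges. Every cell of $\Gamma$ meets $S(\Gamma)$.

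For $D\subset\Omega$, let $[D]$ be the figure of all cells meeting $D$. Then $V([D])=S([D])=D$. Put
$$\sigma(\Gamma)=\bigl(|V(\Gamma)|,\ \text{number of loose edges of }\Gamma\bigr).$$
If $\Gamma'\subsetneq\Gamma$, then $\sigma(\Gamma')$ is lexicographically smaller than $\sigma(\Gamma)$.

Call $\Gamma$ *$d$-small* if
$$|V(\Gamma)|\le d\qquad\text{and}\qquad |S(\Gamma)|\le d\,2^{\,d-|V(\Gamma)|}.$$
In particular, $[D]$ is $d$-small if $|D|\le d$.

**LEMMA 4.** *The intersection of two $d$-small figures is $d$-small.*

PROOF. Let $\Theta=\Gamma\cap\Gamma'$, so that $V(\Theta)=V(\Gamma)\cap V(\Gamma')$. If $V(\Theta)=V(\Gamma)$, every loose edge of $\Theta$ is loose in $\Gamma$. Then $S(\Theta)\subset S(\Gamma)$, and we are done. The case $V(\Theta)=V(\Gamma')$ is the same.

Otherwise $|V(\Theta)|$ is smaller than both $|V(\Gamma)|$ and $|V(\Gamma')|$. A loose edge of $\Theta$ is loose in $\Gamma$, or is loose in $\Gamma'$, or has one end in $V(\Gamma)$ and the other in $V(\Gamma')$. Hence $S(\Theta)\subset S(\Gamma)\cup S(\Gamma')$, and $|S(\Theta)|\le 2d\,2^{\,d-|V(\Theta)|-1}$. □

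For $u\in P$, in the order of the enumeration, define
$$M_u=\max\bigl(\{1\}\cup\{q_a:a>u\}\bigr),\qquad \Sigma_u=\{0,\dots,M_u^2\}^{\,2|\{a:\,a>u\}|},$$
$$\delta_u(0)=2Nr+(r+1)M_u,\qquad \delta_u(\nu+1)=\delta_u(\nu)\,2^{\delta_u(\nu)}+M_u,\qquad q_u=\delta_u(|\Sigma_u|).$$
None of these depends on $\Omega$. Choose $\Omega$ with $|\Omega|>\max_u q_u$.

A *tuple* is a family $y=(y_a)_{a\in P}$ of figures. Inclusion of tuples is taken coordinatewise. Suppose that $|S(y_a)|\le M_u$ for all $a>u$. Then the pairs $\sigma(y_a)$, $a>u$, written in the order of the enumeration, form a string in $\Sigma_u$. Let $\nu_u(y)<|\Sigma_u|$ be the number of lexicographically greater strings in $\Sigma_u$, and put
$$d_u(y)=\delta_u(\nu_u(y)).$$
This number depends only on the coordinates $y_a$ with $a>u$.

Call $y$ *small* if, successively for each $u$ in the enumeration, $y_u$ is $d_u(y)$-small. This is well defined: a $d_a(y)$-small figure $\Gamma$ has $|S(\Gamma)|\le q_a\le M_u$ for all $u<a$.

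Call $y$ *consistent* if it satisfies the following two conditions:
$$\text{for each }a,\text{ every cell of }y_a\text{ has a point that lies in }V(y_u)\text{ for all }u<a;\tag{2}$$
$$S(y_a)\subset V(y_c)\quad\text{for all }(a,c)\in\mathcal J.\tag{3}$$
Call $y$ *complete* if $S(y_a)\subset V(y_u)$ whenever $u<a$ or $(a,u)\in\mathcal J$. Complete tuples are consistent. A tuple is *solid* if it is small and complete.

Let $Y$ be the graph whose vertices are the consistent tuples that are contained in some solid tuple. Two distinct vertices are adjacent if one contains the other.

**LEMMA 5.** *Let $F_a$, $a\in P$, be sets of cells such that $(|F_a|)_{a\in P}$ is tame. Let $Z$ be the set of vertices $y$ of $Y$ with $F_a\subset y_a$ for all $a$. Then the subgraph induced on $Z$ is connected.*

PROOF. Put
$$B=\{u\in P: u\le c\text{ for some }(a,c)\in\mathcal J\text{ with }F_a\ne\emptyset\},\qquad A=P\setminus B.$$
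The set $B$ is closed downwards and $A$ is closed upwards. Let $T\subset\Omega$ be the union of all cells in the sets $F_u$, $u\in B$. By tameness, $|T|\le2Nr$.

Write $y\approx y'$ if $y$ and $y'$ lie in the same component of $Z$. Let $\sigma_A(y)$ be the string of the pairs $\sigma(y_a)$, $a\in A$, in the order of the enumeration.

*Step 1: replacing the coordinates in $B$.* Let $y\in Z$ be solid. For $u\in B$ put
$$G_u(y)=T\cup\bigcup\{S(y_a):a\in A,\ a>u\},$$
so that $|G_u(y)|\le\delta_u(0)-M_u$. Let $(G_u)_{u\in B}$ be any sets with
$$G_u(y)\subset G_u,\qquad |G_u|\le\delta_u(0),\qquad G_{u'}\subset G_u\ \text{ for } u\le u'.$$
Form $y^G$ from $y$ by replacing $y_u$ with $[G_u]$ for each $u\in B$. We claim that $y^G$ is a solid member of $Z$ and that $y\approx y^G$.

Completeness of $y^G$ follows from that of $y$ and the inclusions imposed on the $G_u$. For $a\in A$, neither $y_a$ nor $d_a$ has changed. For $u\in B$, we have $|G_u|\le\delta_u(0)\le d_u(y^G)$. So $y^G$ is small. It lies in $Z$ because $T\subset G_u$.

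Define a tuple $z$ by
$$z_a=y_a\quad(a\in A),\qquad z_u=[V(y_u)\cap G_u]\cup F_u\quad(u\in B).$$
For $u\in B$, every vertex in $F_u$ belongs to $V(y_u)\cap G_u$, so $z_u$ is a figure with this vertex set. A loose edge of $z_u$ belongs to $F_u$. It therefore has both ends in $G_u$, and so it is loose in $y_u$ as well. Hence, for every $a\in P$,
$$V(z_a)=V(y_a)\cap V(y^G_a),\qquad S(z_a)\subset S(y_a)\cap S(y_a^G).$$
Thus $z$ is complete. It is contained in both $y$ and $y^G$, and it belongs to $Z$. This proves the claim.

*Step 2: decreasing a coordinate in $A$.* Let $y,y'\in Z$ be solid tuples that differ somewhere on $A$. We claim that one of them lies in the same component as a solid tuple with lexicographically smaller $\sigma_A$.

Let $a$ be the first index in $A$ at which they differ. They agree at all $b>a$, so $d_a(y)=d_a(y')$. Put
$$\Theta=\begin{cases}y_a\cap y'_a&\text{if }F_a\ne\emptyset,\\ [V(y_a)\cap V(y'_a)]&\text{if }F_a=\emptyset.\end{cases}$$
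In both cases $\Theta$ is $d_a(y)$-small; in the first this is Lemma 4. Also $F_a\subset\Theta\subset y_a\cap y'_a$. By the completeness of $y$ and $y'$,
$$S(y_b)\subset V(\Theta)\quad\text{for all } b>a.\tag{4}$$
Interchanging $y$ and $y'$ if necessary, assume that $\Theta\subsetneq y_a$.

For $u<a$ we have $|S(\Theta)|\le q_a\le M_u$. Apply Step 1 with $G_u=G_u(y)\cup S(\Theta)$ for those $u\in B$ with $u<a$, and with $G_u=G_u(y)$ for the other $u\in B$. This changes no coordinate in $A$. So we may assume that
$$S(\Theta)\subset V(y_u)\quad\text{for all }u\in B\text{ with }u<a.\tag{5}$$

Let $z$ be $y$ with $y_a$ replaced by $\Theta$. By (4) and the completeness of $y$,
$$S(z_b)\subset V(z_u)\quad\text{if }b\ne a\text{ and either }u<b\text{ or }(b,u)\in\mathcal J.\tag{6}$$
So the conditions (2) and (3) on $z_b$ hold for $b\ne a$. Condition (2) on $z_a$ holds because $\Theta\subset y_a$.

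To check (3) on $z_a$, let $(a,c)\in\mathcal J$. If $F_a\neq\emptyset$, then $c\in B$, hence $c<a$, and (5) applies. If $F_a=\emptyset$, then $S(\Theta)=V(\Theta)\subset V(z_c)$. Thus $z$ is consistent. As $z\subset y$ and $F_a\subset\Theta$, we have $z\in Z$ and $z\approx y$.

Now define $w\supset z$ by
$$w_u=[S(y_u)\cup S(\Theta)]\quad\text{if } u<a,\qquad w_u=z_u\quad\text{otherwise}.$$
To see that $w$ is complete, let $u<b$ or $(b,u)\in\mathcal J$. We need $S(w_b)\subset V(w_u)$.

- If $b\not\le a$, this follows from (6).
- If $b=a$, it follows from the definition of $w$ when $u<a$, and from (3) for $z$ when $u=a$.
- If $b<a$, it follows from $S(y_b)\subset V(y_u)\subset S(y_u)$.

Next we check that $w$ is small. If $u\not\le a$, neither the coordinate at $u$ nor those above it have changed. At $a$ we have $d_a(w)=d_a(y)$, and $\Theta$ is $d_a(y)$-small.

Take the indices $u<a$ in the order of the enumeration. Smallness at the earlier indices ensures that $\nu_u(w)$ is defined. The string defining it agrees with that of $y$ before the index $a$ and is smaller at $a$. Hence $\nu_u(w)>\nu_u(y)$, and
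$$d_u(w)\ge d_u(y)\,2^{d_u(y)}+M_u\ge|S(y_u)\cup S(\Theta)|.$$
So $w_u$ is $d_u(w)$-small.

Therefore $w$ is solid, $w\approx z\approx y$, and $\sigma_A(w)<\sigma_A(y)$.

*Step 3: conclusion.* Every member of $Z$ is contained in a solid tuple, which also lies in $Z$. So every component contains a solid tuple. Given two components, choose in each a solid tuple with lexicographically least $\sigma_A$, and call these $y$ and $y'$. By Step 2 they agree on $A$. Hence $G_u(y)=G_u(y')$ for all $u\in B$. With these sets as the $G_u$, Step 1 gives $y\approx y^G=(y')^G\approx y'$. □

PROOF OF PROPOSITION 3. For $a\in P$ and a cell $v$, define $\varphi_{a,v}:Y\to[0,1]$ as follows. At a vertex $y$ its value is $0$ if $v\in y_a$, and $1$ otherwise. On each edge it is affine.

Parametrize an edge of $Y$ by $\theta\in[0,1]$, with the larger tuple at $\theta=0$. On this edge each $\varphi_{a,v}$ is one of the three functions $0\le\theta\le1$. So the minimum of two of them is again affine there. It therefore suffices to check the following inequalities at the vertices of $Y$:
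$$\varphi_{a,jj'}\le\varphi_{a,j},\qquad \varphi_{u,v}\le\varphi_{a,v}\quad(u\le a),\tag{7}$$
$$\varphi_{a,jj'}\ge\min\{\varphi_{b,j},\varphi_{c,j'}\}\quad\text{for }a,b,c\text{ as in (ii)}.\tag{8}$$
The inequalities (7) follow from the definition of a figure and from (2). For (8), let $jj'\in y_a$. If $b,c<a$, then by (2) one of $j,j'$ lies in $V(y_b)\cap V(y_c)$. If $b=a$ and $(a,c)\in\mathcal J$, then either $j\in V(y_a)$, or $j'\in S(y_a)\subset V(y_c)$ by (3). This proves (8).

Let $X$ be the complete graph on $\Omega$. Parametrize the half of the edge $jj'$ that contains $j$ by $\tau\in[0,1]$, with $\tau=0$ at the midpoint and $\tau=1$ at $j$. For the point $x$ with parameter $\tau$, set
$$h_a(x,y)=\min\bigl\{\varphi_{a,j}(y),\ \max\{\tau,\varphi_{a,jj'}(y)\}\bigr\}.$$
This is nondecreasing in $\tau$. It equals $\varphi_{a,jj'}(y)$ at the midpoint and $\varphi_{a,j}(y)$ at $j$. Hence $h_a$ is well defined and continuous. Property (i) follows from (7).

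(ii) For each $x\in X$ choose a nearest vertex $p(x)$. Let $C(x_0,x_1)$ consist of the segment from $x_0$ to $j=p(x_0)$, the segment from $x_1$ to $j'=p(x_1)$, and the edge $jj'$ if $j\ne j'$. This defines an interval structure.

On the first segment, $h_a(x,\cdot)\ge h_a(x_0,\cdot)\ge h_b(x_0,\cdot)$. On the second, likewise, $h_a(x,\cdot)\ge h_c(x_1,\cdot)$. On the edge, (8) gives
$$h_a(x,\cdot)\ge\varphi_{a,jj'}\ge\min\{\varphi_{b,j},\varphi_{c,j'}\}\ge\min\{h_b(x_0,\cdot),h_c(x_1,\cdot)\}.$$

(iii) Lemma 5 with all $F_a$ empty shows that $Y$ is connected. This settles the levels $\beta<0$ and $\beta\ge1$. For $0\le\beta<1$ we have $L_a^\beta(x)=\{\varphi_{a,v}\le\beta\}$, where $v=jj'$ if $\tau\le\beta$ and $v=j$ otherwise. An intersection occurring in $K(m)$ thus has the form
$$L=\{y\in Y:\varphi_{a,v}(y)\le\beta\text{ for all }a\in P,\ v\in F_a\},\qquad |F_a|\le m_a.$$
If $m$ is tame, so is $(|F_a|)$. The vertices of $Y$ in $L$ form the set $Z$ of Lemma 5. The set $L$ contains every edge with both ends in $Z$. It meets any other edge either in the empty set or in a segment containing an end that lies in $Z$. So $L$ is connected.

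(iv) Let $y'$ be a vertex of $Y$. Since $|V(y'_a)|\le q_a<|\Omega|$, there is $j\in\Omega\setminus V(y'_a)$. Then $h_a(j,\cdot)=1$ at $y'$ and on every edge whose larger end is $y'$. Hence $h_a^*=1$.

For $x\in X$, the tuple with all coordinates equal to $[\{p(x)\}]$ is solid, and $h_a(x,\cdot)$ vanishes there. Hence $(h_a)_*=0$. □

## 4. Applications of the main theorem

For two functions we use $f$ and $g$ themselves as indices, so that $(*)$ reads $f^*\le g_*$.

**COROLLARY 6.** *Let $\mathcal H$ be a list for $f,g$ that contains the hypothesis $f\le g$, and let $\mathcal M=\{m:K(m)\in\mathcal H\}$.*

*If $\mathcal H$ contains $J(f;f,g)$ or $J(f;g,g)$, it is valid if and only if $m_f+m_g$ is unbounded on $\mathcal M$. Otherwise it is valid if and only if one of the following holds:*

(i) *$J(f;f,f)\in\mathcal H$, and $m_f$ is unbounded on $\mathcal M$;*

(ii) *$J(g;g,g)\in\mathcal H$, and $m_g$ is unbounded on $\mathcal M$;*

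(iii) *$J(g;f,g)\in\mathcal H$ or $J(g;g,g)\in\mathcal H$, and $m_f$ is unbounded on $\{m\in\mathcal M:m_g\ge1\}$.*

PROOF. In the first case $f\sim g$, so (c1) holds and (c2) is the stated condition. In the second case $g\not\preceq f$. The three alternatives are then condition (c) for $(u,a)=(f,f)$, $(g,g)$ and $(f,g)$, respectively. □

REMARK 2. The joining hypothesis of [10, Theorem 6] is $J(f;f,g)$. Together with $f\le g$, it gives $\min\{f,\lambda\}=\min\{g,\lambda\}$ for all $\lambda<f^*$, by the proof of (1). Under that hypothesis, therefore, $f^*\le g_*$ is equivalent to the one function equality $f^*=f_*$. Cases (i) and (ii) are also one function theorems. Example 8 below shows that case (iii) cannot be obtained by applying (i) to an intermediate function.

For continuous $f\le g$ on a product of compact convex sets, $f^*\le g_*$ holds when $f$ is quasi-concave in $x$ and $g$ is quasi-convex in $y$ ([2], [11]). With connectedness in place of convexity, the two hypotheses cannot be separated, however many functions alternate between them.

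**COROLLARY 7.** *Let $I_1,I_2\subset\{1,\dots,r\}$ and $N\in\mathbb N$. Consider continuous functions $f_1\le\dots\le f_r$ on $X\times Y$, where $X$ and $Y$ are compact and $X$ has an interval structure, subject to the following conditions.*

(i) *For each $i\in I_1$, $f_i$ is quasi-concave in $x$, that is, $J(i;i,i)$ holds on the intervals;*

(ii) *For each $\beta$, every finite intersection of sets $L_i^\beta(x)$ with indices in $I_2$ is connected;*

(iii) *For each $\beta$, every intersection of at most $N$ sets $L_i^\beta(x)$ with arbitrary indices is connected.*

*Then $f_1^*\le(f_r)_*$ holds for all such systems if and only if $I_1\cap I_2\ne\emptyset$.*

PROOF. The preorder of the corresponding list is the usual order. For $u\le a$, condition (c1) says that $a\in I_1$, and (c2) says that $u,a\in I_2$. Such $u,a$ exist exactly when $I_1\cap I_2\neq\emptyset$. Sufficiency now follows from Theorem 2(a), and necessity from Theorem 2(b). □

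**EXAMPLE 8.** *There is a continuous pair $f\le g$ on compact spaces that satisfies $J(g;f,g)$ and every $K(m)$, such that no function $h$ with $f\le h\le g$ satisfies $J(h;h,h)$.*

Let $X$ be the union of two arcs $A_0,A_1$ that meet in exactly two points, interior to both. Give $X$ a path metric of diameter at most $1$, and put $b_k(x)=1-\operatorname{dist}(x,A_k)$. Choose continuous functions $e_0,e_1$ with $0\le e_k\le b_k$, $e_0e_1=0$, and $e_k=1$ at both ends of $A_k$. On $Y=[0,1]$ let $p_0(y)=\max\{1-2y,0\}$ and $p_1(y)=\max\{2y-1,0\}$. Set
$$f(x,y)=e_0(x)p_0(y)+e_1(x)p_1(y),\qquad g(x,y)=b_0(x)p_0(y)+b_1(x)p_1(y).$$
Both functions are convex in $y$, so every $K(m)$ holds.

Given $x_0,x_1$, choose $k$ with $e_{1-k}(x_0)=0$. The set
$$C=\{x:b_k(x)\ge\min\{e_k(x_0),b_k(x_1)\}\}$$
is connected and contains $x_0$ and $x_1$. Since $p_0p_1=0$, we have $g(x,y)\ge\min\{f(x_0,y),g(x_1,y)\}$ for $x\in C$. So $J(g;f,g)$ holds.

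Suppose that $f\le h\le g$ and that $J(h;h,h)$ holds. Take $\beta<1$ so close to $1$ that each $U_k=\{b_k>\beta\}$ contains no circle, and that the two points of $A_0\cap A_1$ lie in different components of $U_0\cap U_1$.

The ends of $A_k$ lie in a connected set on which $h(\cdot,k)>\beta$. This set is contained in $U_k$, so it contains $A_k$. Thus both $h(\cdot,0)$ and $h(\cdot,1)$ exceed $\beta$ at the two points of $A_0\cap A_1$. By $J(h;h,h)$, these points lie in a connected subset of $U_0\cap U_1$, a contradiction. □
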